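# Sharp Two-Sided Bounds for Partially Linear Invertible CCA via Conditional Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Partially linear invertible canonical correlation analysis (PLiCCA) seeks an invertible embedding of one data view that is maximally correlated with linear functions of another. Buenfil and Lila (2026) characterize it as a constrained regression and relate that regression, through relaxations, to conditional generative models. We determine how much correlation these models lose. Let $\gamma_1<1$ be the leading canonical correlation, and let $\delta$ be the loss incurred by requiring the embedding to be exactly Gaussian. In every dimension $d\ge2$, the limiting loss of a maximum likelihood conditional normalizing flow lies between $(1-\gamma_1^2)^2\delta$ and $\delta$, and both constants are optimal. No Gaussianity, compact support, smoothness, or eigengap is assumed. The result follows from a theorem on a family of regression problems joining the covariance constraint to the Jacobian constraint. That theorem also covers approximate minimizers and variational autoencoders with unrestricted encoders and decoders.

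## 1 INTRODUCTION

Supervised disentanglement seeks low-dimensional coordinates for complex data that can be read in terms of a second, more familiar set of measurements. Consider a target view $Y\in\mathbb R^q$ and an auxiliary view $X\in\mathbb R^p$. Buenfil and Lila (2026) formulate the task as PLiCCA:

$$
\underset{\substack{g\in\mathcal C,\ T=[\theta_1,\dots,\theta_d]\\ \Sigma_{g(Y)}=\Sigma_{T^\top X}=I_d}}{\text{maximize}}\ \sum_{i=1}^d\mathbb E\big[g_i(Y)\,\theta_i^\top X\big]^2. \tag{1}
$$

Here $\Sigma$ denotes covariance, and the class $\mathcal C$ expresses invertibility.

Their central result, Theorem 3.3, recasts (1) as minimizing $\mathbb E|g(Y)-B^\top X|^2$ subject to $\Sigma_{g(Y)}\succeq aI_d$. Their algorithms avoid this constraint by fitting a conditional normalizing flow (NF) or variational autoencoder (VAE), followed by linear CCA. Their Theorems 4.1–4.3 support the substitution through implications between constraints. These results leave open when the fitted embedding solves (1), and how far from optimal it is otherwise.

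**Contributions.**

(i) We extend the regression characterization to a family of problems that includes the flow problem. We prove existence of solutions and two-sided bounds on both the relaxation gap and the suboptimality of every solution (Theorem 3.1). The constants are dimension-free and optimal (Theorem 5.1).

(ii) We characterize exact recovery. Under an eigengap, the distance to the canonical variables is comparable to the Wasserstein distance between their law and a Gaussian (Corollary 3.1).

(iii) We transfer the bounds to bi-Lipschitz flows and to unrestricted VAEs (Theorems 4.1 and 4.2).

## 2 BACKGROUND AND RELATED WORK

Without invertibility, (1) has a spectral solution (Michaeli et al., 2016). This belongs to the theory of optimal transformations of Breiman and Friedman (1985), whose anomalies as a regression method are discussed by Buja (1990). Painsky and Tishby (2018) study nonlinear CCA under Gaussian marginal constraints and connect it to optimal transport. Our $\delta$ is the loss in a one-sided version of their problem. The decomposition of a likelihood into correlation and non-Gaussianity is classical (Cardoso, 2003).

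The closest results are Theorems 4.2 and 4.3 of Buenfil and Lila (2026). For Gaussian inputs, with extensions to inputs satisfying a Poincaré inequality, they place the flow problem between two versions of PLiCCA. The slack depends on Lipschitz constants and on the Hessians of the flow. Remark 1 gives a comparison.

Identifiability theory shows that related objectives recover latent variables under a generative model (Khemakhem et al., 2020; Mikulasch and Zenke, 2026). For joint-embedding methods, Klindt et al. (2026) prove linear recovery in a class of latent processes and show that it singles out the Gaussian law. Xu (2026) shows by counterexample that Gaussian regularization can change what an optimal representation contains. Zhao et al. (2026) sharply bound excess contrastive loss by a Gaussianity statistic. Our bounds concern the correlations attained, are two-sided, and assume no latent variable model.

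The proofs use the triangular transport argument of Talagrand (1996), displacement convexity (McCann, 1997), and an interpolation in the spirit of Otto and Villani (2000). We combine these with an estimate along Grassmann geodesics (Edelman et al., 1998). The passage to flows uses constructions of Moser (1965) and Brenier and Gangbo (2003).

## 3 PLiCCA AND ITS RELAXATIONS

### 3.1 Population problem

Assume that $X$ is centered and square integrable, that $\Sigma_X$ is invertible, and that $p\ge d$. An *embedding* is a centered, square-integrable vector $Z=g(Y,\xi)\in\mathbb R^d$ with invertible covariance, where $\xi$ is independent of $(X,Y)$. We enlarge the probability space whenever fresh randomness is needed. Randomization accommodates VAEs, and Section 4.1 removes it for flows. We call $Z$ *isotropic* if $\Sigma_Z=I_d$, and write $\|Z\|=(\mathbb E|Z|^2)^{1/2}$.

Let $\rho_1(Z)\ge\dots\ge\rho_d(Z)$ be the linear canonical correlations between $Z$ and $X$. After the linear CCA step, $Z$ attains the value $\sum_i\rho_i(Z)^2$ in (1).

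Put $\hat X=\Sigma_X^{-1/2}\mathbb E[X\mid Y]$. Let $\gamma_1^2\ge\dots\ge\gamma_p^2$ be the eigenvalues of $\Sigma_{\hat X}$, with orthonormal eigenvectors $u_i$, and set $\gamma_{p+1}=0$. The *canonical variables* are $U_i=u_i^\top\hat X/\gamma_i$. When $\gamma_i=0$, take $U_i$ to be an independent standard normal. Every embedding satisfies $\rho_i(Z)\le\gamma_i$, with equality at $U=(U_1,\dots,U_d)^\top$.

Throughout, assume $\gamma_1<1$. This says that no nonzero linear combination of $X$ is a function of $Y$. Define the *regret*

$$
R(Z)=\frac12\sum_{i=1}^d\log\frac{1-\rho_i(Z)^2}{1-\gamma_i^2}\ \ge0 .
$$

This is $d/2$ times the shortfall in the logarithm of the "geometric PLiCCA" objective of Buenfil and Lila. It is also equivalent to the shortfall in (1), because the mean value theorem gives

$$
2(1-\gamma_1^2)R(Z)\le\sum_{i=1}^d\gamma_i^2-\sum_{i=1}^d\rho_i(Z)^2\le2R(Z). \tag{2}
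$$

Finally, set

$$
\delta=\inf\{R(G):G\text{ is an embedding with law }\mathcal N(0,I_d)\},\qquad s=\frac{\gamma_1^2}{1-\gamma_1^2}.
$$

### 3.2 Connection to regression models

Let $h$ denote differential entropy, with $h=-\infty$ when there is no density. The negentropy is

$$
D(Z)=\tfrac12\log\det(2\pi e\,\Sigma_Z)-h(Z)\in[0,\infty].
$$

Both $R$ and $D$ are invariant under invertible linear maps. For $b\in\mathbb R$ and $\tau\ge0$, with $0\cdot\infty=0$, consider

$$
\underset{Z,\ B\in\mathbb R^{p\times d}}{\text{minimize}}\ \mathbb E|Z-B^\top X|^2\quad\text{subject to}\quad\tfrac12\log\det\Sigma_Z-\tau D(Z)\ge b. \tag{3}
$$

Suppose $Z=g(W)$ for a flow $g$ with Jacobian $J_g$ and an input $W$ of finite entropy. Up to a constant independent of $g$, the constrained quantity is then

$$
\tfrac{1-\tau}{2}\log\det\Sigma_{g(W)}+\tau\,\mathbb E\log|\det J_g(W)|.
$$

Thus $\tau=0$ gives a covariance constraint, and $\tau=1$ gives the conditional NF problem.

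Let $v_\tau$ be the value of (3), and define the *relaxation gap* $\Delta_\tau=\frac d2\log(v_\tau/v_0)$. A feasible pair is *$\varepsilon$-optimal* if its objective is at most $e^{2\varepsilon/d}v_\tau$.

**Theorem 3.1** *Under the assumptions of Section 3.1, the following hold.*

*(i) Problem (3) has a solution for every $\tau\ge0$. For $\tau=0$, the optimal embeddings are, up to invertible linear maps, exactly those with $R(Z)=0$.*

*(ii) Let $\tau>0$ and $\kappa=1+s/\tau$. Every solution $(Z,B)$ satisfies*

$$
\frac{\delta}{\kappa^2}\ \le\ \frac{\Delta_\tau}{\kappa}\ \le\ R(Z)\ \le\ \Delta_\tau\ \le\ \delta. \tag{4}
$$

*(iii) For $\tau>0$, every $\varepsilon$-optimal pair satisfies*

$$
\frac{\Delta_\tau-4\sqrt{(\kappa+4/\tau)\,\varepsilon\,(\Delta_\tau+\varepsilon)}}{\kappa}\ \le\ R(Z)\ \le\ \Delta_\tau+\varepsilon. \tag{5}
$$

For the flow problem, $\kappa=1/(1-\gamma_1^2)$. Since $\sum_{i\le d}\gamma_i^2$ bounds (1) for every $\mathcal C$, the upper bounds also control the shortfall from the optimum over any class.

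**Remark 1** For standard Gaussian $W$, the relaxation in Theorem 4.3 of Buenfil and Lila corresponds to $\Delta_1\ge0$. For a whitened $(m,M)$-bi-Lipschitz flow, their Theorem 4.2 reads

$$
D(g(W))\le \frac{M^2}{m^{4}}\sum_i\mathbb E\|\nabla^2g_i(W)\|_F^2 .
$$

In contrast, (4) determines the gap within a factor $\kappa$ for each distribution, using only the law of $\hat X$. It also bounds the regret of the solution from both sides.

### 3.3 Recovery of the canonical variables

For isotropic $Z$, let $\operatorname{dist}(Z,U)=\min_O\|Z-OU\|$, where $O$ ranges over orthogonal matrices. Let $\omega$ be the quadratic Wasserstein distance between the law of $U$ and $\mathcal N(0,I_d)$.

**Corollary 3.1** *Let $\tau>0$. If some Gaussian embedding attains $\gamma_1,\dots,\gamma_d$, then every solution of (3) does. Otherwise, no solution does.*

*If $\Lambda=\gamma_d^2-\gamma_{d+1}^2>0$, then $\Lambda\omega^2/4\le\delta\le s\omega^2/2$, and every whitened solution satisfies*

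$$
\frac{\omega}{\kappa}\le\operatorname{dist}(Z,U)\le\sqrt{\frac{2s}{\Lambda}}\;\omega .
$$

**Remark 2** If $Y$ is an injective measurable function of a vector that is jointly Gaussian with $X$, then $\delta=0$. If $X$ is bounded and $\gamma_1>0$, then $\delta>0$. Indeed, $\rho_1(G)=\gamma_1$ would place a standard normal variable in the span of bounded canonical variables. This obstruction persists even when the conditional flow model is correctly specified.

## 4 METHODOLOGY

### 4.1 Connection between PLiCCA and conditional NFs

Here the target view is a dimension-reduced representation $W\in\mathbb R^d$, and all quantities above are computed with $Y=W$. Let $\mathcal C_{\rm NF}(m,M)$ consist of the maps $g:\mathbb R^d\to\mathbb R^d$ with $\mathbb Eg(W)=0$ and

$$
m|w-w'|\le|g(w)-g(w')|\le M|w-w'|.
$$

Let $\mathcal F$ be the union of these classes over $0<m\le M<\infty$. For $\lambda>0$, the PLiCCA-NF objective is

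$$
L_\lambda(g,B)=\mathbb E|g(W)-B^\top X|^2-\lambda\,\mathbb E\log|\det J_g(W)|.
$$

**Theorem 4.1** *Let $d\ge2$, and let $W$ have finite second moments and finite entropy.*

*(i) The supremum of (1) over $\mathcal F$ is $\sum_{i\le d}\gamma_i^2$. Restricting (3) to $Z=g(W)$ with $g\in\mathcal F$ does not change its infimum.*

*(ii) If $g\in\mathcal F$ and $L_\lambda(g,B)$ is within $\lambda\varepsilon$ of its infimum over $\mathcal F\times\mathbb R^{p\times d}$, then $g(W)$ satisfies (5) with $\tau=1$. Hence every minimizing sequence satisfies*

$$
(1-\gamma_1^2)^2\,\delta\le\liminf_nR(g_n(W))\le\limsup_nR(g_n(W))\le\delta .
$$

In particular, (ii) applies to minimizers over $\mathcal C_{\rm NF}(m,M)$ as $m\to0$ and $M\to\infty$. No choice of $\lambda$ removes the loss.

**Remark 3** We let the Lipschitz constants vary because whitening changes them. With fixed constants, even the equivalence in Theorem 3.3 of Buenfil and Lila needs a qualification. Suppose $W$ is centered and isotropic, and $a<m^2$. Their regression is feasible at $g(w)=mw$. However, each $g\in a^{-1/2}\mathcal C_{\rm NF}(m,M)$ has $\operatorname{tr}\Sigma_{g(W)}\ge dm^2/a>d$, so the corresponding PLiCCA problem is infeasible.

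### 4.2 Connection between PLiCCA and conditional VAEs

Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$. Suppose $Y$ has a density $p_Y$ with respect to a $\sigma$-finite measure, and $\mathbb E|\log p_Y(Y)|<\infty$. Given an encoder density $q(z\mid y)$ whose code $Z$ is square integrable, and a decoder density $p(y\mid z)$, set

$$
\mathrm{ELBO}=\mathbb E\log\frac{p(Y\mid Z)\,\varphi(Z-B^\top X)}{q(Z\mid Y)}.
$$

**Theorem 4.2** *Suppose a model's ELBO is within $\varepsilon$ of the supremum over all such $q$, $p$, and $B$. Then its centered code satisfies (5) with $\tau=1$. The upper bound also holds for the centered encoder mean, provided its covariance is invertible.*

## 5 EXAMPLES

Two constructions show that (4) cannot be improved. Fix $\gamma\in(0,1)$ and take $Y\sim\mathcal N(0,I_{\max(d,2)})$. For a standardized function $U_1$ of $Y$, let

$$
X_1=\gamma U_1+\sqrt{1-\gamma^2}\,\zeta_1,\qquad X_j=\zeta_j\quad(2\le j\le d), \tag{6}
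$$

where the $\zeta_j$ are standard normals independent of each other and of $Y$. Then $\gamma_1=\gamma$.

In the first construction, $U_1$ is a normal variable with a rare, distant shift. Similar mixtures appear in work on the stability of Gaussian inequalities (Eldan et al., 2020). In the second, $U_1$ is a finely rounded normal variable.

**Theorem 5.1** *Fix $d\ge1$, $\gamma\in(0,1)$, and $\tau>0$. There are two sequences of models (6), with $\delta>0$, along which arbitrary solutions of (3) satisfy, respectively,*

$$
R(Z)/\delta\to\kappa^{-2}\qquad\text{and}\qquad R(Z)/\delta\to1 .
$$

*Consequently, each of the four inequalities in (4) has the optimal constant.*

## 6 DISCUSSION

Replacing the covariance constraint by a Jacobian constraint costs, up to a sharp factor, as much as requiring a Gaussian embedding. The generative approach is therefore accurate for nearly Gaussian canonical variables. When $\delta>0$, its loss persists with unlimited data and capacity.

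These are population results. We do not bound $\varepsilon$ for a given architecture or for fixed Lipschitz constants, and it need not be small for a VAE with a fixed-variance Gaussian decoder. Sampling error and sparsity penalties also remain to be studied.

# Supplementary Materials

## A Supporting results and proofs for Section 3

### A.1 Proof of Theorem 3.1

Write

$$
F_\tau=R+\tau D,\qquad c_0=\tfrac12\sum_{i\le d}\log(1-\gamma_i^2),\qquad S_Z=\Sigma_Z-\Sigma_{ZX}\Sigma_X^{-1}\Sigma_{XZ}.
$$

On centered square-integrable functions of $(Y,\xi)$, define the self-adjoint operator

$$
Af=f-\sum_{i=1}^p\gamma_i^2\,\mathbb E[fU_i]\,U_i .
$$

Its spectrum lies in $[(1+s)^{-1},1]$. We apply it to vectors coordinatewise. Since $\Sigma_{ZX}\Sigma_X^{-1/2}=\mathbb E[Z\hat X^\top]$, we have $S_Z=\mathbb E[(AZ)Z^\top]$.

For isotropic $Z$, the eigenvalues of $S_Z$ are $1-\rho_i(Z)^2$, so the min–max principle gives $\rho_i(Z)\le\gamma_i$. For any embedding,

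$$
\tfrac12\log\det S_Z=\tfrac12\log\det\Sigma_Z+R(Z)+c_0. \tag{7}
$$

The first lemma uses the arithmetic–geometric mean argument from the proof of Theorem 4.3 in Buenfil and Lila (2026).

**Lemma A.1** *We have $\Delta_\tau=\inf F_\tau$, and every $\varepsilon$-optimal pair satisfies $F_\tau(Z)\le\Delta_\tau+\varepsilon$. Up to invertible linear maps, the optimal embeddings in (3) are the minimizers of $F_\tau$.*

**Proof of Lemma A.1**
By (7), every feasible pair satisfies

$$
\mathbb E|Z-B^\top X|^2\ge\operatorname{tr}S_Z\ge d(\det S_Z)^{1/d}\ge d\exp\Big\{\tfrac2d\big(b+c_0+F_\tau(Z)\big)\Big\}.
$$

Conversely, suppose $F_\tau(Z)<\infty$. Replace $Z$ by $aS_Z^{-1/2}Z$, choose $a>0$ to make the constraint active, and take $B$ by least squares. This leaves $F_\tau$ unchanged and makes all three inequalities equalities. The claims follow because $\inf F_0=R(U)=0$. □

**Lemma A.2** *The infima defining $\delta$ and $\inf F_\tau$ are attained.*

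**Proof of Lemma A.2**
The case $\tau=0$ is settled by $U$. Otherwise, take an isotropic minimizing sequence $Z_n$. Along a subsequence, $(\hat X,Z_n)$ converges in law to $(\hat X,Z^\circ)$. We realize $Z^\circ$ as a function of $\hat X$ and independent randomness.

Fatou's lemma gives $\mathbb E[Z^\circ Z^{\circ\top}]\preceq I_d$. By Cauchy–Schwarz, both $|Z_n|$ and $|Z_n||\hat X|$ are uniformly integrable. Hence

$$
\mathbb EZ^\circ=0,\qquad\mathbb E|Z_n|\to\mathbb E|Z^\circ|,\qquad\mathbb E[Z_n\hat X^\top]\to\mathbb E[Z^\circ\hat X^\top].
$$

Relative entropy with respect to the density proportional to $e^{-|z|}$ is weakly lower semicontinuous. Therefore $h(Z^\circ)\ge\limsup h(Z_n)$.

Add independent $\mathcal N(0,I_d-\Sigma_{Z^\circ})$ noise to $Z^\circ$, and call the result $Z$. It is isotropic, and $h(Z)\ge h(Z^\circ)$. Its cross-covariance with $\hat X$ is that of $Z^\circ$. Thus $R(Z)=\lim R(Z_n)$ and $D(Z)\le\liminf D(Z_n)$, so $Z$ is a minimizer. The same argument applies to $\delta$, where $Z^\circ$ is already standard Gaussian. □

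The next lemma controls the regret without an eigengap.

**Lemma A.3** *Let $Z$ and $G$ be isotropic embeddings, and put $V=S_Z^{-1}AZ-Z$. Then $\|V\|^2\le2sR(Z)$. If $\mathbb E[ZG^\top]$ is invertible, then also*

$$
\sqrt{R(G)}\le\sqrt{R(Z)}+\sqrt{-s\log|\det\mathbb E[ZG^\top]|}.
$$

**Proof of Lemma A.3**
Consider a path

$$
Z_i(t)=\cos(t\alpha_i)Z_i+\sin(t\alpha_i)H_i,\qquad t\in\mathbb R,
$$

where the $Z_i$, together with those $H_i$ for which $\alpha_i\ne0$, are orthonormal. Each $Z(t)$ is isotropic, and $\|Z'(t)\|=|\alpha|$.

Write $S=S_{Z(t)}$, $r(t)=R(Z(t))$, and $\Theta=\operatorname{diag}(\alpha_i)$. Then

$$
r'=\mathbb E[Z'^\top S^{-1}AZ],\qquad S''=2\mathbb E[(AZ')Z'^\top]-\Theta^2S-S\Theta^2 .
$$

Using $S^{-1}\preceq(1+s)I_d$ and $A\preceq I$, we obtain

$$
r''=\tfrac12\operatorname{tr}(S^{-1}S'')-\tfrac12\|S^{-1/2}S'S^{-1/2}\|_F^2\le(1+s)|\alpha|^2-|\alpha|^2=s|\alpha|^2 .
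$$

Thus $0\le r(t)+u\,r'(t)+\frac12s|\alpha|^2u^2$ for every real $u$. It follows that

$$
r'(t)^2\le2s|\alpha|^2r(t). \tag{8}
$$

For the first claim, note that $\mathbb E[VZ^\top]=0$. Rotating $Z$ rotates $V$ in the same way, so we may assume that the $V_i$ are mutually orthogonal. Take $\alpha_i=\|V_i\|$ and $H_i=V_i/\alpha_i$ when $\alpha_i\neq0$. Then $Z'(0)=V$ and $r'(0)=\|V\|^2=|\alpha|^2$. The claim follows from (8).

For the second, rotate $Z$ and $G$ so that $\mathbb E[ZG^\top]=\operatorname{diag}(\cos\alpha_i)$, with $0\le\alpha_i<\pi/2$. Take $H_i=(G_i-\cos\alpha_i\,Z_i)/\sin\alpha_i$ when $\alpha_i\ne0$. Then $Z(1)=G$. By (8), $\sqrt r$ is Lipschitz with constant $\sqrt{s/2}\,|\alpha|$. Conclude using $\alpha_i^2\le-2\log\cos\alpha_i$. □

Call a density *regular* if it is smooth, positive, and equal to a nondegenerate Gaussian density outside a compact set. Regularity is preserved by invertible affine maps and by taking marginals.

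**Lemma A.4** *Let $\nu$ be a density with finite second moments and finite entropy. There are densities $\nu_n=e^{f_n}\varphi$, with $f_n\in C_c^\infty$, such that*

$$
\int(1+|z|^2)|\nu_n-\nu|\to0,\qquad h(\nu_n)\to h(\nu),\qquad\mathrm{KL}(\nu\,\|\,\nu_n)\to0 .
$$

**Proof of Lemma A.4**
Let $f=\log(\nu/\varphi)$, which is $\nu$-integrable. Initially set $f_n=\mathbf 1_{|z|\le n}\max(-n,\min(f,n))$. Then

$$
e^{f_n}\le1+e^f,\qquad|f_n|\le|f|,\qquad|f_n|e^{f_n}\le1+|f|e^f,
$$

where $|f|e^f=0$ if $f=-\infty$. Dominated convergence gives

$$
\int(1+|z|^2)|e^{f_n}-e^f|\varphi\to0,\qquad\int f_ne^{f_n}\varphi\to\int f\nu,\qquad\int f_n\nu\to\int f\nu .
$$

Each $f_n$ is bounded with compact support, so sufficiently fine mollification preserves these limits.

To normalize, fix $0\le\chi\in C_c^\infty$ with $\int\chi\nu>0$. The continuous functions $t\mapsto\int e^{f_n+t\chi}\varphi$ converge pointwise to a strictly increasing function equal to $1$ at $0$. For large $n$, they therefore equal $1$ at points $t_n\to0$. Replacing $f_n$ by $f_n+t_n\chi$ preserves the three limits, which imply the claims. □

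The first limit in Lemma A.4 implies quadratic Wasserstein convergence. Thus, if an embedding $Z$ has $D(Z)<\infty$, fresh randomness yields $Z_n\sim\nu_n$ with $\|Z_n-Z\|\to0$. After centering and whitening, these are embeddings with regular densities, and

$$
R(Z_n)\to R(Z),\qquad D(Z_n)\to D(Z). \tag{9}
$$

The following lemma collects standard properties of triangular transport.

**Lemma A.5** *Let $Z$ be an isotropic embedding with a regular density, and write $D=D(Z)$. There is an embedding $G\sim\mathcal N(0,I_d)$ such that*

$$
\det\mathbb E[ZG^\top]\ge e^{-D},\qquad\|Z-G\|^2\le2D,
$$

*and $h((1-t)Z+tG)\ge h(Z)+tD$ for $0\le t\le1$.*

**Proof of Lemma A.5**
Let $K$ be the Knothe–Rosenblatt map from $\varphi$ to the law of $Z$, obtained by matching successive conditional quantiles. By regularity, it is a smooth diffeomorphism. The component $K_i$ depends only on the first $i$ variables, and $\partial_iK_i>0$.

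Set $G=K^{-1}(Z)$ and $k_i=\partial_iK_i(G)$. Each $k_i$ is the normal density at $G_i$ divided by the conditional density of $Z_i$ given its predecessors. Hence $\log k_i$ is integrable, and

$$
\sum_i\mathbb E\log k_i=h(Z)-h(G)=-D .
$$

The matrix $\mathbb E[ZG^\top]$ is triangular. By Gaussian integration by parts, its diagonal entries are $c_i=\mathbb Ek_i$. Jensen's inequality gives $\sum_i\log c_i\ge-D$, which is the first claim. Next,

$$
\|Z-G\|^2=2\sum_i(1-c_i)\le-2\sum_i\log c_i\le2D .
$$

Finally, $(1-t)K+t\,\mathrm{id}$ is triangular and injective. By concavity of the logarithm,

$$
h((1-t)Z+tG)=h(G)+\sum_i\mathbb E\log\big((1-t)k_i+t\big)\ge h(G)-(1-t)D .
$$

The right side equals $h(Z)+tD$. □

We now prove the two main estimates.

**Lemma A.6** *Let $\tau>0$, and let $Z$ be an embedding with $D(Z)<\infty$. Write $R,D,F$ for $R(Z),D(Z),F_\tau(Z)$, and put $C=\kappa+4/\tau$. Then*

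$$
\sqrt\delta\le\sqrt R+\sqrt{sD}, \tag{10}
$$

$$
F-\kappa R\le4\sqrt{CF(F-\Delta_\tau)}. \tag{11}
$$

**Proof of Lemma A.6**
By (9), we may assume that $Z$ is isotropic with a regular density. Take $G$ from Lemma A.5. Since $\delta\le R(G)$, Lemma A.3 gives (10).

For (11), put $H=G-Z$, $P=\mathbb E[HH^\top]$, and $w=\|H\|$. Isotropy of $Z$ and $G$ gives

$$
\mathbb E[ZH^\top+HZ^\top]=-P,\qquad P\preceq4I_d .
$$

For $0\le t\le1/8$, the embedding $Z_t=Z+tH$ has covariance $\Sigma_t=I_d-t(1-t)P\succeq I_d/2$. Since $x\le-\log(1-x)\le x+x^2$ on $[0,1/2]$,

$$
t(1-t)w^2\le-\log\det\Sigma_t\le(t+3t^2)w^2. \tag{12}
$$

With $V$ as in Lemma A.3, concavity of $\log\det$ gives

$$
\log\frac{\det S_{Z_t}}{\det S_Z}\le\operatorname{tr}\big(S_Z^{-1}(S_{Z_t}-S_Z)\big)\le2t\,\mathbb E[H^\top V]-tw^2+t^2(1+s)w^2 .
$$

Combining this with (7) and the upper bound in (12) yields

$$
R(Z_t)-R\le t\|V\|w+\tfrac12t^2(s+4)w^2 .
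$$

Lemma A.5 and the lower bound in (12) yield

$$
D(Z_t)-D\le-\tfrac12t(1-t)w^2-tD .
$$

By Lemma A.3, $\|V\|w-\tau w^2/2\le\|V\|^2/(2\tau)\le sR/\tau$. Also $w^2\le2D$ and $\tau D\le F$. Therefore

$$
\Delta_\tau-F\le F_\tau(Z_t)-F\le t\Big(\frac{sR}{\tau}-\tau D\Big)+t^2(s+\tau+4)D\le-tx+t^2CF,
$$

where $x=F-\kappa R=\tau D-sR/\tau$.

If $x\le0$, then (11) is immediate. Otherwise $0<x\le F$, and $t=x/(8CF)$ is at most $1/8$. This choice gives $F-\Delta_\tau\ge7x^2/(64CF)$, which implies (11). □

**Proof of Theorem 3.1**
Part (i) follows from Lemmas A.1 and A.2.

Gaussian embeddings have $D=0$, so $\Delta_\tau\le\delta$. By (10) and Cauchy–Schwarz, every embedding satisfies

$$
\delta\le(1+s/\tau)(R+\tau D)=\kappa F_\tau .
$$

Thus $\delta/\kappa\le\Delta_\tau\le\delta$.

Now suppose that $F_\tau(Z)\le\Delta_\tau+\varepsilon$. The upper bound in (5) follows from $R\le F_\tau$. The lower bound follows from (11) and $F_\tau(Z)\ge\Delta_\tau$. Lemma A.1 now gives (iii), and taking $\varepsilon=0$ completes (ii). □

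### A.2 Proof of Corollary 3.1

The first assertion follows from (4), because $\delta$ is attained.

For isotropic $Z$, let $Q=\mathbb E[ZU^\top]$ have singular values $c_i\in[0,1]$. Put $\mathcal E=\sum_i(1-c_i^2)$. Since $\operatorname{dist}(Z,U)^2=2\sum_i(1-c_i)$, we have $\mathcal E\le\operatorname{dist}(Z,U)^2\le2\mathcal E$.

Let $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_d)$. Then $S_Z\preceq I_d-Q\Gamma^2Q^\top$, and so

$$
\det S_Z\le\det\big(I_d-\Gamma^2+\Gamma(I_d-Q^\top Q)\Gamma\big).
$$

Concavity of $\log\det$ gives $2R(Z)\le s\mathcal E$.

Conversely, the numbers $\pi_i=|\mathbb E[ZU_i]|^2$ satisfy $\pi_i\le1$ and $\sum_i\pi_i\le d$. Hence $\sum_{i>d}\pi_i\le\sum_{i\le d}(1-\pi_i)=\mathcal E$. By (2),

$$
2R(Z)\ge\sum_{i\le d}\gamma_i^2(1-\pi_i)-\sum_{i>d}\gamma_i^2\pi_i\ge\Lambda\mathcal E .
$$

Together, these bounds give

$$
\tfrac\Lambda4\operatorname{dist}(Z,U)^2\le R(Z)\le\tfrac s2\operatorname{dist}(Z,U)^2. \tag{13}
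$$

The infimum of $\operatorname{dist}(G,U)$ over standard Gaussian embeddings is $\omega$. This proves the bounds on $\delta$. The upper bound on the distance then follows from $R(Z)\le\delta$.

At a whitened solution, (11) gives $D(Z)\le sR(Z)/\tau^2$. Talagrand's (1996) inequality states that the Wasserstein distance from a law to $\mathcal N(0,I_d)$ is at most the square root of twice its relative entropy. Here that bound is $\sqrt{2D(Z)}$. By (13),

$$
\omega\le\operatorname{dist}(Z,U)+\sqrt{2D(Z)}\le(1+s/\tau)\operatorname{dist}(Z,U).\qquad\square
$$

## B Supporting results and proofs for conditional NFs and VAEs

### B.1 Proof of Theorem 4.1

The first lemma combines Moser (1965) with Brenier and Gangbo (2003). We include the argument because we need compact support.

**Lemma B.1** *Let $d\ge2$. Let $\mu,\nu$ be densities of the form $e^f\varphi$ with $f\in C_c^\infty$, and let $\pi$ be a coupling of them. There are smooth diffeomorphisms $g_k$, each equal to the identity outside a compact set, such that $(g_k)_\#\mu=\nu$ and $(\mathrm{id},g_k)_\#\mu\to\pi$ weakly.*

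**Proof of Lemma B.1**
The function $\mu-\varphi$ has compact support and integral zero. It is therefore the divergence of a smooth, compactly supported field $u$. The time-one flow of $u/((1-t)\mu+t\varphi)$ sends $\mu$ to $\varphi$. The same construction applies to $\nu$, so we may assume $\mu=\nu=\varphi$. Conjugating by the coordinatewise normal distribution function reduces the claim to Lebesgue measure on $(0,1)^d$.

Partition this cube into small congruent cubes $Q_i$. The matrix $\pi(Q_i\times Q_j)$ is a multiple of a doubly stochastic matrix. By Birkhoff's theorem, it is approximated arbitrarily well by the mass-transfer matrices of permutations of finer subcubes. Each such permutation is a product of exchanges of face-adjacent subcubes. Exceptional volumes add under composition of volume-preserving maps. It therefore suffices to exchange two adjacent subcubes, as sets, up to arbitrarily small volume.

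Write their union as $\{|x_1|<2a,\ |x_j|<a\text{ for }j\ge2\}$, and put

$$
\Psi(x_1,x_2)=\big((x_1/2)^{2k}+x_2^{2k}\big)^{1/k}.
$$

This function is even and homogeneous of degree two. Hence all nontrivial orbits of its planar Hamiltonian field have a common period, and the half-period map is $(x_1,x_2)\mapsto(-x_1,-x_2)$.

Multiply the field by a smooth cutoff in $\Psi$ supported in $(0,a^2)$, and by a smooth cutoff in $x_3,\dots,x_d$ supported in $(-a,a)^{d-2}$. The result is smooth, divergence-free, and compactly supported in the union. Take $k$ large, and take the cutoffs equal to one on most of their ranges. The half-period map then performs the required exchange. □

**Lemma B.2** *Under the assumptions of Theorem 4.1, for every embedding $Z$ with $D(Z)<\infty$ there are $g_n\in\mathcal F$ such that $R(g_n(W))\to R(Z)$ and $D(g_n(W))\to D(Z)$.*

**Proof of Lemma B.2**
We postpone centering until the end. By Lemma A.4 and (9), we may assume that $Z$ has density $\nu=e^f\varphi$ with $f\in C_c^\infty$.

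Let $\mu$ be the density of $W$, and take $\mu_n$ from Lemma A.4. Couple $W_n\sim\mu_n$ with $W$ so that $\mathbb P(W_n\ne W)\to0$. Apply Lemma B.1 to the law of $(W_n,Z)$. It gives a bi-Lipschitz diffeomorphism $g_n$ with $(g_n)_\#\mu_n=\nu$, such that the laws of $(W_n,g_n(W_n))$ and $(W_n,Z)$ are within $1/n$ in the bounded-Lipschitz metric.

Set $Z_n=g_n(W)$. Then $(W,Z_n)\to(W,Z)$ in law. Since $g_n$ is a bijection,

$$
\eta_n:=\mathrm{KL}(\operatorname{law}Z_n\,\|\,\nu)=\mathrm{KL}(\mu\,\|\,\mu_n)\to0 .
$$

Let $\psi$ have at most quadratic growth. For small $t$ of either sign, the entropy variational inequality gives

$$
t\big(\mathbb E\psi(Z_n)-\mathbb E\psi(Z)\big)\le\eta_n+\log\mathbb Ee^{t(\psi(Z)-\mathbb E\psi(Z))}=\eta_n+O(t^2).
$$

Letting $n\to\infty$ and then $t\to0$ shows that $\mathbb E\psi(Z_n)\to\mathbb E\psi(Z)$. Thus means and covariances converge, and

$$
h(Z_n)=-\eta_n-\mathbb E\log\nu(Z_n)\to h(Z).
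$$

Finally, $\mathbb E[Z_n\psi(W)]\to\mathbb E[Z\psi(W)]$ for bounded continuous $\psi$, by uniform integrability. These functions are dense in $L^2(\mu)$, and $\|Z_n\|$ is bounded. Hence $\mathbb E[Z_n\hat X^\top]\to\mathbb E[Z\hat X^\top]$. Centering $g_n$ finishes the proof. □

**Proof of Theorem 4.1**
For $\tau>0$, Lemma B.2 gives $\inf_{g\in\mathcal F}F_\tau(g(W))=\Delta_\tau$. For $\tau=0$, apply the lemma to $U+\sigma N$, with $N$ an independent standard Gaussian vector, and let $\sigma\to0$. The class $\mathcal F$ is closed under invertible linear maps, so (2) and the proof of Lemma A.1 give (i).

For (ii), use $\operatorname{tr}S\ge\frac\lambda2\big(d+\log\det(2S/\lambda)\big)$ together with (7). This gives

$$
\frac1\lambda\mathbb E|Z-B^\top X|^2-h(Z)\ge F_1(Z)+c_0-\frac d2\log(\pi\lambda). \tag{14}
$$

Equality holds when $S_Z=\frac\lambda2I_d$ and $B$ is the least-squares matrix. Any embedding of finite entropy can be brought to this form by a linear map.

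For bi-Lipschitz $g$, change of variables gives $\mathbb E\log|\det J_g(W)|=h(g(W))-h(W)$. Hence

$$
\inf L_\lambda/\lambda=\Delta_1+c_0+h(W)-\tfrac d2\log(\pi\lambda).
$$

The hypothesis of (ii) therefore implies $F_1(g(W))\le\Delta_1+\varepsilon$. This is the only condition used to prove (5). The limiting bounds follow from $\delta/\kappa\le\Delta_1\le\delta$. □

### B.2 Proof of Theorem 4.2

Factor the joint density as $p_Y(y)q(z\mid y)=\nu(z)r(y\mid z)$. Then

$$
\begin{aligned}
\mathrm{ELBO}={}&\mathbb E\log p_Y(Y)-\mathbb E\,\mathrm{KL}\big(r(\cdot\mid Z)\,\|\,p(\cdot\mid Z)\big)\\
&+h(Z)-\tfrac12\mathbb E|Z-B^\top X|^2-\tfrac d2\log2\pi .
\end{aligned}
$$

Centering $Z$ can only decrease the quadratic term. Thus (14), with $\lambda=2$, gives

$$
\mathrm{ELBO}\le\mathbb E\log p_Y(Y)-c_0-F_1(Z-\mathbb EZ).
$$

Conversely, let $Z^*$ minimize $F_1$, and let $N$ be an independent standard Gaussian vector. Then $Z^*+\sigma N$ has a conditional density given $Y$. Adding noise does not decrease entropy, so $F_1(Z^*+\sigma N)\to\Delta_1$ as $\sigma\to0$. Transform this code linearly to obtain equality in (14), and choose $p=r$.

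The supremum of the ELBO is therefore $\mathbb E\log p_Y(Y)-c_0-\Delta_1$. The hypothesis implies $F_1(Z-\mathbb EZ)\le\Delta_1+\varepsilon$, and (5) follows.

The encoder mean $\mathbb E[Z\mid Y]$ has the same cross-covariance with $X$ as $Z$, and its covariance is at most $\Sigma_Z$. Its canonical correlations are thus at least those of $Z$. □

## C Proof of Theorem 5.1

In model (6), every isotropic embedding satisfies

$$
R(Z)=\tfrac12\log\big(1+s\,\mathcal E(Z)\big),\qquad\mathcal E(Z)=1-|\mathbb E[ZU_1]|^2=\min_v\mathbb E(U_1-v^\top Z)^2 .
$$

**Rare shifts.** Let $\pi_n=\mathbb P(Y_2>n)$, and let $E_n$ be the standardized indicator of this event. By Hölder's inequality, every standard normal variable $N$, however coupled with $Y$, satisfies

$$
|\mathbb E[NE_n]|\le\eta_n:=\frac{3^{1/4}\pi_n^{3/4}}{\sqrt{\pi_n(1-\pi_n)}}\to0 .
$$

Put $\alpha=\sqrt{\eta_n}$ and $U_1=\cos\alpha\,Y_1+\sin\alpha\,E_n$. Every standard Gaussian embedding $G$ has $|\mathbb E[GU_1]|\le\cos\alpha+\eta_n\sin\alpha$. Therefore

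$$
\delta\ge(1-o(1))\,s\alpha^2/2 .
$$

Let $\beta=s\alpha/(s+\tau)$. Consider the embedding whose first coordinate is $\cos\beta\,Y_1+\sin\beta\,E_n$ and whose other coordinates are independent standard normals. It has $\mathcal E=\sin^2(\alpha-\beta)$. Conditioning on $E_n$ shows that $D\le-\log\cos\beta$. Hence

$$
\Delta_\tau\le\tfrac12\big(s(\alpha-\beta)^2+\tau\beta^2\big)(1+o(1))=\frac{s\alpha^2}{2\kappa}(1+o(1)).
$$

For any solution $Z$, set $x=\sqrt{R(Z)/\delta}\in[0,1]$. By (10),

$$
\frac1\kappa+o(1)\ge\frac{\Delta_\tau}{\delta}\ge x^2+\frac\tau s(1-x)^2=\frac1\kappa+\Big(1+\frac\tau s\Big)\Big(x-\frac1\kappa\Big)^2 .
$$

Thus $R(Z)/\delta\to\kappa^{-2}$, and the first two inequalities in (4) are asymptotic equalities.

**Fine rounding.** Round $Y_1$ to the nearest multiple of $1/n$, and divide by the resulting standard deviation $\sigma_n\to1$. Call the result $U_1$. It is centered and takes values in $\ell\mathbb Z$, where $\ell=1/(n\sigma_n)$.

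Let $\psi(x)$ be the squared distance from $x$ to $\mathbb Z$. This function is bounded and periodic with mean $1/12$, so $\mathbb E\psi(aY_1)\to1/12$ as $a\to\infty$. The Gaussian embedding $(Y_1,\dots,Y_d)$ has

$$
\mathcal E\le\mathbb E(U_1-Y_1/\sigma_n)^2=\ell^2\,\mathbb E\psi(nY_1).
$$

Consequently $\delta\le s\ell^2(1/24+o(1))$.

For a whitened solution $Z$, we have $R(Z)+\tau D(Z)\le\delta\to0$. Hence $v=\mathbb E[ZU_1]$ satisfies $|v|\to1$. By Pinsker's inequality, the law of $Z$ also tends to $\mathcal N(0,I_d)$ in total variation. Since $\psi$ is bounded,

$$
\mathcal E(Z)=\mathbb E(U_1-v^\top Z)^2\ge\ell^2\,\mathbb E\psi(v^\top Z/\ell)=\ell^2\big(1/12+o(1)\big).
$$

Thus $R(Z)\ge s\ell^2(1/24-o(1))$. Together with $R(Z)\le\delta$, this gives $\delta>0$ for large $n$ and $R(Z)/\delta\to1$. The last two inequalities in (4) are therefore asymptotic equalities. □
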